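# Sequential Change Detection for Finite-State Sources: The Optimal Delay with Known and Unknown Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotically optimal delay in Lorden's problem for every finite-state (hidden Markov) change model on a finite alphabet with a stationary ergodic pre-change source. The delay is $C\log\gamma$, where $C$ is the worst conditional mean of the reciprocal of a random information rate. This constant can be strictly smaller than the accepted value $1/D(\mu_1\|\mu_0)$, even for mutually independent ergodic Markov sources. A single test based on a universal code attains $C$ with both distributions unknown. For Markov sources of known order we also find the optimal constant at every polynomial training length.

## I. Introduction

A change detector must raise an alarm soon after the law of a stream changes, while the time to a false alarm remains of order $\gamma$. Page [1] proposed the CUSUM test for this task. For memoryless sources $\mu_0$ and $\mu_1$, Lorden [2] showed that the least worst-case delay is asymptotic to $\log\gamma/D(\mu_1\|\mu_0)$, and Moustakides [3] showed that CUSUM is exactly optimal. Pollak's criterion [4], which averages over the past, has the same first-order value.

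Later work carried this formula to sources with memory. Bansal and Papantoni-Kazakos [5] treated stationary ergodic sources that are independent before and after the change. Lai [6] allowed dependence, assuming that the normalized log-likelihood ratio approaches one constant uniformly over the past. Fuh [7] treated hidden Markov models under regularity conditions. Mei [8] used a nonergodic mixture to show that CUSUM can be suboptimal for dependent data.

A parallel line of work removes knowledge of the sources. Jacob and Bansal [9] replaced the post-change likelihood by a universal code. Malik and Bansal [10] also estimated a memoryless pre-change source from $n_0$ training symbols. Gulaguli, Singh and Bansal [11] extended that test to Markov sources, compared it with the benchmark $\log\gamma/D(\mu_1\|\mu_0)$, and asked about dependence across the change. Saha and Ramdas [12] give first-order optimal detectors for unknown memoryless sources and valid detectors for two-state Markov chains.

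In this paper we show that the benchmark is false in general, and we find its replacement for all finite-state models. We assume neither positivity nor aperiodicity. The post-change source may depend on the hidden state at the change, and it need not be stationary or ergodic. The log-likelihood ratio, conditioned on the infinite past, grows at a rate $I$ that may be random. The optimal constant is

$$C=\operatorname{ess\,sup}\ \mathbb E\big[\,1/I\ \big|\ \text{pre-change past}\,\big].\tag{1}$$

The divergence rate lets the pre-change source explain the new data from its most favourable state. The past may have ruled that state out, and this is why the two constants differ. The results are as follows.

- Lorden's optimal delay is $(C+o(1))\log\gamma$. Pollak's constant has a mean in place of the essential supremum, so the two criteria can differ at first order (Theorems 2 and 3).
- For independent sources, $C$ is a maximum over finitely many explicit sets of states (Theorem 4). The benchmark fails for ergodic Markov chains and for 1-dependent sources of full support.
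- One test attains $C$ in every model, without knowing the sources or their numbers of states, when $n_0/\gamma\to\infty$ (Theorem 5).
- For unknown Markov sources of known order, we find the optimal constant when $n_0=\gamma^{\alpha+o(1)}$. Attaining $C$ can require $\alpha\ge1$ (Theorem 6).

The closest earlier result on random rates is that of Darwin and Kiefer [13], who related the running time of the sequential probability ratio test for hidden Markov models to Lyapunov exponents. Change detection also requires control of the worst-case past. For this we prove exponential convergence of the state filter for every finite-state source. Related bounds were known under a path-merging condition [14]. Our proof adapts the exterior-square argument that Benoist, Fraas, Pautrat and Pellegrini [15] used for quantum trajectories.

Section II gives the model and defines $C$. Section III introduces the tests and studies them before and after the change. Section IV proves the performance bounds, and Section V concludes.

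## II. Preliminaries

The alphabet $\mathcal X$ is finite, logarithms are to base 2, and $\gamma$ is an integer tending to infinity. The norm on vectors is the $\ell^1$ norm. The letters $K$ and $\kappa$ denote positive constants that do not depend on $\gamma$ and may change from line to line.

A *generator* on a finite state set $\mathcal S$ is a family of nonnegative matrices $M(a)$, $a\in\mathcal X$, whose sum is stochastic. The entry $M(a)_{ij}$ is the probability, from state $i$, of emitting $a$ and moving to $j$. For a word $w=w_1^k$, put $M(w)=M(w_1)\cdots M(w_k)$. A *finite-state source* is a law $w\mapsto\psi M(w)\mathbf 1$, where $\psi$ is a probability vector. Markov sources of any order and hidden Markov sources are of this form.

The pre-change source is $\mu_0(w)=\pi M(w)\mathbf 1$, where $\sum_aM(a)$ is irreducible with stationary vector $\pi$. Let $Z_t$ be its state after emitting $X_t$. For $i\in\mathcal S$ and $A\subseteq\mathcal S$, write

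$$p_i(w)=e_iM(w)\mathbf 1,\qquad p_A=\sum_{i\in A}p_i .$$

The training sequence is $y=X_{-n_0+1}^0$, and monitoring begins at time 1. If the change occurs at $m\ge1$ and $Z_{m-1}=s$, then $X_m^\infty$ has conditional law $q_s$. The $q_s$ are arbitrary finite-state sources. The *independent model* of [5], [11] is the case $q_s=\mu_1$ for all $s$. We write $\mathbb P_m,\mathbb E_m$ for a change at $m$, and $\mathbb P_0,\mathbb E_0$ for no change.

Given a pre-change word $v$ with $\mu_0(v)>0$, the law of the current state is the *filter*

$$\Phi(v)=\pi M(v)/\mu_0(v).$$

A change after $v$ therefore produces the law $\sum_s\Phi(v)_s\,q_s$. By martingale convergence, $\Phi(X_{t-k+1}^t)$ tends almost surely, as $k\to\infty$, to $\Phi_t=\mathbb P_0(Z_t=\cdot\mid X_{-\infty}^t)$.

Let $\mathcal B$ be the closed support of the law of $\Phi_0$, which is Blackwell's measure [16]. It satisfies

$$\phi\in\mathcal B,\ \ \phi M(u)\ne0\quad\Longrightarrow\quad \frac{\phi M(u)}{\phi M(u)\mathbf 1}\in\mathcal B.\tag{2}$$

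Indeed, near $\phi$ this filter update is continuous, and $u$ follows with probability bounded away from zero.

We fix a length function $L$ on nonempty words such that, for every finite-state source $q$,

$$\sum_w2^{-L(w)}\le1,\qquad L(w)\le-\log q(w)+o(|w|)\ \text{ uniformly in }w.\tag{3}$$

Such a strongly pointwise universal code exists. List the finite-state sources $q^{(1)},q^{(2)},\dots$ with rational parameters and take

$$L(w)=\Big\lceil-\log\sum_j2^{-j}q^{(j)}(w)+2\log(|w|+1)\Big\rceil .$$

The second property in (3) holds because, for each $\epsilon>0$, every generator is entrywise at most $2^\epsilon$ times a rational one.

**Theorem 1 (Oseledets; see [17]):** Let $W$ be a stationary ergodic process on $\mathcal X$, and let $G(a)$, $a\in\mathcal X$, be real square matrices, not necessarily invertible. Almost surely, for every row vector $\psi$, the limit of $k^{-1}\log\|\psi G(W_1)\cdots G(W_k)\|$ exists. It belongs to a finite nonrandom subset of $[-\infty,\infty)$.

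**Lemma 1 (compare [13]):** For $W\sim q_s$, the limit

$$D_{s,A}=\lim_{k\to\infty}\frac1k\log\frac{q_s(W_1^k)}{p_A(W_1^k)}\tag{4}$$

exists almost surely in $[0,\infty]$.

*Proof:* The hidden chain of $q_s$ enters a closed class in finite time. From any state of that class, the output law is absolutely continuous with respect to the stationary ergodic source of the class. Theorem 1 holds for all vectors at once, so its conclusion survives the finite prefix. Apply it to $M$ and to the generator of $q_s$.

The exponent of $q_s(W_1^k)$ is finite, since $q_s(W_1^k)\le(2|\mathcal X|)^{-k}$ has probability at most $2^{-k}$. Thus (4) exists. It is nonnegative because $p_A/q_s$ is a nonnegative supermartingale under $q_s$. ∎

With $1/0=\infty$ and $1/\infty=0$, define

$$c(s,A)=\mathbb E_{q_s}\frac1{D_{s,A}},\qquad F(\phi)=\sum_{s:\,\phi_s>0}\phi_s\,c(s,\operatorname{supp}\phi),\qquad C=\sup_{\phi\in\mathcal B}F(\phi).\tag{5}$$

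Since $c(s,A)$ increases with $A$, the function $F$ is lower semicontinuous. Hence $C=\operatorname{ess\,sup}F(\Phi_0)$.

This agrees with (1). Given $\Phi_0=\phi$, the likelihood ratio is $\sum_s\phi_sq_s/\sum_i\phi_ip_i$. Its denominator is within constant factors of $p_{\operatorname{supp}\phi}$. Under $q_s$ with $\phi_s>0$, its numerator divided by $q_s$ is a supermartingale bounded below by $\phi_s$, and so has a positive finite limit. Therefore $I=D_{s,\operatorname{supp}\phi}$.

### A. Previous Work

The following tests stop when the largest score of a recent window $w$ reaches a threshold.

**Page's test (Test 1) [1], [5]:** The score is $\log\mu_1(w)-\log\mu_0(w)$.

**The Jacob–Bansal test (Test 2) [9]:** The score is $-L(w)-\log\mu_0(w)$, less a linear penalty.

**The test with training (Test 3) [10], [11]:** This is Test 2 with an empirical estimate in place of $\mu_0$.

The benchmark used in [11, Theorem 4], and attributed there to [5], concerns mutually independent stationary ergodic sources satisfying Berk's conditions. It states that

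$$\text{the least Lorden delay subject to }\mathbb E_0T\ge\tfrac{1+\gamma}2\ \text{ is asymptotic to }\ \frac{\log\gamma}{D(\mu_1\|\mu_0)}.\tag{6}$$

Berk's conditions require the lower-tail probabilities of the normalized log-likelihood ratio of $k$ symbols to be summable and $o(1/k)$ under each source. These conditions, and the 1-quick convergence also assumed in [11], hold whenever that ratio concentrates exponentially. Examples 1 and 2 below have this property and contradict (6).

## III. Modified CUSUM Test for Finite-State Sources

### A. Estimating the Pre-change State

The first lemma holds for any generator, including a reducible one.

**Lemma 2:** Let $\nu_i$ be the output laws from the states of a generator. Let $\nu$ be a mixture of all of them with positive weights, and put $g_i=\nu_i/\nu$. There are $\rho\in(0,1)$ and a nonnegative function $\omega$ on words such that

$$\sum_{|u|=t}\nu(u)\omega(u)\le K\rho^t\tag{7}$$

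and, whenever $\nu(uv)>0$,

$$\nu(uv)\,|g_i(uv)-g_i(u)|\le\omega(u)\,\nu(u)\,\nu(v).\tag{8}$$

*Proof:* Let $\Lambda$ be the finite-dimensional space spanned by the functions

$$f_{ij}(v,v')=\nu_i(v)\nu_j(v')-\nu_j(v)\nu_i(v')$$

of pairs of words. Define the norm of $f\in\Lambda$ as the least $B$ such that $|f(v,v')|\le B\nu(v)\nu(v')$ for all $v,v'$.

Each $\nu_i(u\,\cdot)$ is a linear combination of the $\nu_j$. Hence $f\mapsto f(u\,\cdot,u\,\cdot)$ maps $\Lambda$ to itself. Let $\Delta(u)$ be the norm of this operator. Since $\nu(uv)\le K\nu(u)\nu(v)$, we have

$$\Delta(uu')\le\Delta(u)\Delta(u'),\qquad\Delta(u)\le K\nu(u)^2.\tag{9}$$

Thus $a_t=\sum_{|u|=t}\Delta(u)^{1/2}$ is submultiplicative. We show that $a_t\to0$.

An element of $\Lambda$ is determined by its values on some fixed finite set of pairs $(v,v')$. So $\Delta(u)$ is at most a constant times a finite sum of terms

$$|f_{ij}(uv,uv')|=\nu(uv)\nu(uv')\,\big|g_i(uv)g_j(uv')-g_j(uv)g_i(uv')\big|.$$

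The last factor vanishes when both arguments are replaced by $u$, and the $g_l$ are bounded. Consequently

$$\sum_{|u|=t}\frac{|f_{ij}(uv,uv')|}{\nu(u)}\le K\sum_l\sum_{k\in\{|v|,|v'|\}}\mathbb E_\nu\big|g_l(X_1^{t+k})-g_l(X_1^t)\big|,$$

where words with $\nu(u)=0$ are omitted. The right side tends to zero because $g_l(X_1^t)$ is a bounded martingale. By Cauchy–Schwarz, $a_t^2\le\sum_{|u|=t}\Delta(u)/\nu(u)\to0$. Submultiplicativity now gives $a_t\le K\rho^t$.

Apply the operator for $u$ to the function $\nu_i(v)\nu(v')-\nu(v)\nu_i(v')$, which lies in $\Lambda$, and take $v'$ empty. This gives (8) with $\omega(u)=K\Delta(u)/\nu(u)^2$. By (9), $\nu(u)\omega(u)\le K\Delta(u)^{1/2}$, which gives (7). ∎

**Lemma 3:** There are $\rho\in(0,1)$ and $\theta>0$ for which the following hold.

(a) For all $t$, $\ \mathbb E_0\|\Phi(X_{-t+1}^0)-\Phi_0\|\le K\rho^t$.

(b) For each $\phi\in\mathcal B$ and $\epsilon>0$ there are $\ell$ and $\kappa>0$ such that every word $v$ with $\mu_0(v)>0$ has an extension $vz$ with
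$$|z|\le\ell,\qquad\mu_0(vz)\ge\kappa\mu_0(v),\qquad\|\Phi(vz)-\phi\|\le\epsilon.$$

(c) If $c(s,A)<\infty$, then
$$q_s\big\{q_s(W_1^k)\le2^{\theta k}p_A(W_1^k)\big\}\le K2^{-\theta k}.$$
In particular, $D_{s,A}\ge\theta$ almost surely.

*Proof:* Apply Lemma 2, with weights $\pi$, to the reversed generator $M^*(a)_{ji}=\pi_iM(a)_{ij}/\pi_j$. At the reversal of $u$, the mixture equals $\mu_0(u)$ and $\pi_jg_j$ equals $\Phi(u)_j$. Reversing the argument of $\omega$, we obtain

$$\mu_0(vu)\,\|\Phi(vu)-\Phi(u)\|\le\omega(u)\mu_0(u)\mu_0(v),\qquad\mathbb E_0\,\omega(X_{-t+1}^0)\le K\rho^t.\tag{10}$$

Sum over $|u|=t$ and $|v|=k$, and let $k\to\infty$. This proves (a).

For (b), irreducibility gives $\kappa_0>0$ with the following property. For each probability vector $\psi$ and each state $i$, some word $z'$ with $|z'|<|\mathcal S|$ has $(\psi M(z'))_i\ge\kappa_0$.

The event $\|\Phi_0-\phi\|<\epsilon/4$ has positive probability. By (a) and (10), there is therefore a word $u$ with

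$$\mu_0(u)>0,\qquad\|\Phi(u)-\phi\|\le\epsilon/2,\qquad\omega(u)\le\kappa_0\epsilon/2.$$

Choose $i$ with $p_i(u)\ge\mu_0(u)$, and choose $z'$ for this $i$ and $\psi=\Phi(v)$. Then

$$\mu_0(vz'u)\ge\kappa_0\mu_0(v)\mu_0(u)\ge\kappa_0\mu_0(vz')\mu_0(u).$$

By (10), $\|\Phi(vz'u)-\Phi(u)\|\le\epsilon/2$. Take $z=z'u$.

For (c), finiteness of $c(s,A)$ gives $D_{s,A}>0$ almost surely, so $q_s$ and $p_A$ are mutually singular. Apply Lemma 2 to the disjoint union of their generators. Summing (8) shows that $q_s/\nu$ and $p_A/\nu$ converge in $L^1(\nu)$ at an exponential rate. The minimum of their limits is zero. Hence, for some $\theta>0$,

$$\sum_{|w|=k}\min\{q_s(w),p_A(w)\}\le K2^{-2\theta k}.$$

On the event in (c) we have $q_s\le2^{\theta k}\min\{q_s,p_A\}$, which proves the bound. The last assertion follows from Borel–Cantelli. There are finitely many pairs $(s,A)$, so one $\theta$ serves for all. ∎

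Part (c) is a form of the exponential distinguishability of singular hidden Markov chains, due to Kiefer and Sistla [18].

### B. Test

Let $\tilde M(a)$ be nonnegative matrices, and define $\tilde p_A$ from them as $p_A$ is defined from $M$. Let $A_j$ be a set of states chosen from the data available at time $j$. The basic rule stops at the first $t$ such that

$$\max_{0\le j<t}\Big(-L(x_{j+1}^t)-\log\tilde p_{A_j}(x_{j+1}^t)\Big)\ge h.\tag{11}$$

An empty $A_j$ forces a stop by time $j+1$. The auxiliary stopping time is

$$\tau_A(h)=\inf\{k\ge1:\ -L(W_1^k)-\log\tilde p_A(W_1^k)\ge h\}.\tag{12}$$

It increases with $A$. The *tracker* $(\tilde M,i)$ is rule (11) with $A_j=\operatorname{supp}(e_i\tilde M(x_1^j))$. It guesses the initial state and follows all states consistent with that guess.

**Test 4 ($\mu_0$ known):** Put $\tilde M=M$, $h=\log(\gamma\log\gamma)$, $\delta=\gamma^{-2}$ and $v_j=x_{-n_0+1}^j$. If $\Phi(v_j)$ is within distance $\delta$ of $\mathcal B$, let $A_j=\{i:\Phi(v_j)_i>\delta\}$. Otherwise let $A_j=\varnothing$. Stop according to (11), or at time $\gamma$ if that is earlier.

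**Test 5 (neither source known):** List all trackers with rational matrices, on state sets of all sizes. Put $n_1=\min\{n_0,\lfloor\gamma\log\gamma\rfloor\}$ and $h=\log(n_1\log\gamma)$. Draw $U$ uniformly from $\{1,\dots,n_1\}$, independently of the data.

Start the first $\lfloor n_1/\gamma\rfloor$ trackers on $x_{-U+1},x_{-U+2},\dots$, and discard those that stop during training. Stop when a remaining tracker stops, or at time $\gamma$ if that is earlier.

**Test 6 (only the Markov order $r$ known):** For $b\in\mathcal X^r$, let $n(b,a)$ count the occurrences of $ba$ in the training sequence, and let $n(b)=\sum_an(b,a)$. Put $\lambda=\ln(2\gamma n_0|\mathcal X|^{r+1})$ and

$$\bar\mu(a\mid b)=\min\Big\{1,\ \big(\sqrt{n(b,a)}+\sqrt{2\lambda}\big)^2\big/\,n(b)\Big\},\tag{13}$$

with value 1 if $n(b)=0$. Use (11) with $h=\log2\gamma$, replacing $\tilde p_{A_j}(x_{j+1}^t)$ by $\prod_{k=j+1}^t\bar\mu(x_k\mid x_{k-r}^{k-1})$.

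None of these tests uses the post-change laws.

### C. Behaviour Under Pre-change Distribution

Let $R_\gamma$ be the class of stopping times $T\ge1$ satisfying

$$\mathbb P_0(T\le t)\le t/\gamma\quad\text{for all }t.\tag{14}$$

Let $S_\gamma$ be the class with $\mathbb E_0T\ge(1+\gamma)/2$, as in [11]. Summing tail probabilities shows that $R_\gamma\subseteq S_\gamma$.

**Lemma 4:**

(a) Suppose $\tilde M\ge M$ entrywise. Given $Z_0=i$ and no change, the tracker $(\tilde M,i)$ stops by time $t$ with probability at most $t2^{-h}$.

(b) There is $K_1$ such that, for $n_0\ge K_1\log\gamma$ and large $\gamma$, Test 4 satisfies $\mathbb P_0(T\le t)\le2t/(\gamma\log\gamma)$ for $t<\gamma$. In particular, it belongs to $R_\gamma$.

(c) Test 5 belongs to $R_\gamma$ for every stationary pre-change source.

(d) Test 6 belongs to $R_\gamma$ for every stationary Markov source of order $r$.

*Proof:* Suppose $\tilde M\ge M$ and $i\in A$. Every word at which $\tau_A$ stops satisfies $p_i(w)\le2^{-h-L(w)}$. Kraft's inequality gives $p_i(\tau_A<\infty)\le2^{-h}$. Conditioning on $Z_j$ and the past, we find that (11) stops by time $t$ with probability at most

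$$\sum_{j<t}\big(\mathbb P_0(Z_j\notin A_j)+2^{-h}\big).\tag{15}$$

The same bound holds conditionally on $Z_0=i$. For a tracker with the correct initial state, $Z_j\in A_j$ always. This proves (a).

For (b), choose $K_1$ so that $K\rho^{n_0}\le\delta^2$. Lemma 3(a) and Markov's inequality give

$$\mathbb P_0\big(\|\Phi(v_j)-\Phi_j\|>\delta\big)\le\delta.\tag{16}$$

The true state has filter weight at most $\delta$ with probability at most $|\mathcal S|\delta$. Thus $\mathbb P_0(Z_j\notin A_j)\le(|\mathcal S|+1)\delta$, and (15) proves (b).

For (c), we use the shift argument familiar from Kac's recurrence lemma [19]. Let $\sigma$ be the number of symbols a given tracker reads before stopping. By stationarity, $\sigma$ is independent of $U$. Hence $\mathbb P_0(U<\sigma\le U+t)\le t/n_1$. A union bound over the trackers gives (14) for $t<\gamma$, and (14) is trivial for $t\ge\gamma$.

For (d), the symbols following successive visits to a context are independent and identically distributed. A binomial variable with mean $\xi$ falls below $\xi-\sqrt{2\xi\lambda}$ with probability at most $e^{-\lambda}$. Any value $N$ at or above this level satisfies $\sqrt\xi\le\sqrt N+\sqrt{2\lambda}$.

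Take a union bound over $(b,a)$ and the possible values of $n(b)$. With probability at least $1-1/(2\gamma)$, we have $\bar\mu(a\mid b)\ge\mu_0(a\mid b)$ at all contexts of positive probability. On this event Test 6 stops no earlier than the same rule with the true transition probabilities. By Kraft's inequality, that rule stops by time $t$ with probability at most $t/(2\gamma)$. Adding the two bounds gives (14). ∎

### D. Behaviour Under Post-change Distribution

**Lemma 5:** Let $c(s,A)<\infty$ and $\tilde M\le2^\epsilon M$, where $0\le\epsilon\le\theta/2$. Under $q_s$, the family $\tau_A(h)/h$, $h\ge1$, is uniformly integrable, and its upper limit is almost surely at most $1/(D_{s,A}-\epsilon)$. Consequently, as $h\to\infty$,

$$\mathbb E_{q_s}\tau_A(h)\le\Big(\frac{c(s,A)}{1-\epsilon/\theta}+o(1)\Big)h.\tag{17}$$

*Proof:* By (3), the statistic in (12) is at least

$$\log\frac{q_s(W_1^k)}{p_A(W_1^k)}-\epsilon k-o(k),$$

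with a deterministic $o(k)$. Lemma 1 gives the almost sure bound. For large $k\ge4h/\theta$, Lemma 3(c) gives $q_s(\tau_A>k)\le K2^{-\theta k}$. This proves uniform integrability, and (17) follows from $D_{s,A}\ge\theta$. ∎

**Lemma 6:** Let $c'<c(s,A)$. There is $K_0$ such that, for all large $h$, every stopping time $\tau$ with $p_A(\tau\le K_0h)\le2^{-h}$ satisfies $\mathbb E_{q_s}\tau\ge c'h$.

*Proof:* By monotone convergence, we may choose $\eta\in(0,1)$ so that $Y=(1-\eta)/(D_{s,A}+\eta)$ has mean greater than $c'$. Put $K_0=1/\eta$, so that $Y\le K_0$.

Let $\Gamma_k=\log(q_s(W_1^k)/p_A(W_1^k))$. On $\{D_{s,A}<\infty\}$, the variable

$$B=\sup_k\big(\Gamma_k-k(D_{s,A}+\eta)\big)$$

is almost surely finite. If $\tau<hY$ and $B\le\eta h/2$, then $\tau\le K_0h$ and $\Gamma_\tau\le(1-\eta/2)h$. A change of measure at time $\tau$ therefore gives

$$q_s(\tau<hY)\le2^{(1-\eta/2)h}\,p_A(\tau\le K_0h)+q_s\big(D_{s,A}<\infty,\ B>\eta h/2\big).$$

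The right side tends to zero, uniformly over the stopping times in question. Finally, $\mathbb E_{q_s}\tau\ge h\big(\mathbb EY-K_0\,q_s(\tau<hY)\big)$. ∎

## IV. Performance Bounds

Lorden's delay, conditional on the training sequence, is

$$\overline E(T\mid y)=\sup_{m\ge1}\operatorname{ess\,sup}\ \mathbb E_m\big[(T-m+1)^+\mid y,X_1^{m-1}\big].\tag{18}$$

Its essential supremum over $y$ is denoted by $\overline E(T)$. For $n_0=0$ this is the usual Lorden delay. Pollak's delay is

$$\widetilde E(T)=\sup_m\mathbb E_m[T-m+1\mid T\ge m],$$

where $m$ ranges over the times with $\mathbb P_0(T\ge m)>0$. Any random seed used by a test is counted as part of $y$. A *past* is an extension of $y$ with positive $\mu_0$-probability.

**Theorem 2:** Let $C'<C$. There is $G_0$ such that, for every $G\ge G_0$, every $n_0\ge0$, every possible training sequence $y$ and every stopping time $T$,

$$\mathbb E_0[T\mid y]\ge G\quad\Longrightarrow\quad\overline E(T\mid y)\ge C'\log G.\tag{19}$$

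*Proof:* Choose $\phi\in\mathcal B$ with support $A$, numbers $c'_s<c(s,A)$ for $s\in A$, and $\epsilon\in(0,1)$ such that

$$(1-\epsilon)^2\sum_{s\in A}\phi_sc'_s\ge C'.$$

Put $h=(1-\epsilon)\log G$, and let $K_0$ be the largest of the constants given by Lemma 6 for $s\in A$. Call a past $v$ *good* if $\Phi(v)\ge(1-\epsilon)\phi$ coordinatewise. If $T$ has not stopped on $v$, let $\tau_v$ be its remaining time.

Suppose that $p_A(\tau_v\le K_0h)>2^{-h}$ at every good past on which $T$ has not stopped. At such a past, a false alarm occurs within $K_0h$ steps with conditional probability at least $(1-\epsilon)(\min_{i\in A}\phi_i)2^{-h}$.

By Lemma 3(b), every past extends to a good one within $\ell$ steps with probability bounded below. So from every past, $T$ stops within $\ell+K_0h$ steps with probability at least $\kappa2^{-h}$. It follows that

$$\mathbb E_0[T\mid y]\le(\ell+K_0h+1)2^h/\kappa<G$$

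for large $G$, a contradiction.

Hence some good past $v$, on which $T$ has not stopped, satisfies $p_A(\tau_v\le K_0h)\le2^{-h}$. By Lemma 6, the delay for a change after $v$ is

$$\sum_s\Phi(v)_s\,\mathbb E_{q_s}\tau_v\ge(1-\epsilon)h\sum_{s\in A}\phi_sc'_s\ge C'\log G.\qquad∎$$

**Theorem 3:** For every finite-state change model and $n_0\ge K_1\log\gamma$, the following limits hold in $[0,\infty]$:

$$\lim_{\gamma\to\infty}\ \inf_{T\in S_\gamma}\frac{\overline E(T)}{\log\gamma}=\lim_{\gamma\to\infty}\ \inf_{T\in R_\gamma}\frac{\overline E(T)}{\log\gamma}=C,\tag{20}$$

$$\lim_{\gamma\to\infty}\ \inf_{T\in R_\gamma}\frac{\widetilde E(T)}{\log\gamma}=\mathbb E_0F(\Phi_0).\tag{21}$$

Test 4 attains all these limits.

*Proof:* If $T\in S_\gamma$, then $\mathbb E_0[T\mid y]\ge\gamma/2$ with positive probability. Theorem 2 gives the lower bound in (20).

For the lower bound in (21), take $m=1$ and $h=(1-\epsilon)\log\gamma$. Fix $c'(s,A)<c(s,A)$ for all pairs, and a common $K_0$ from Lemma 6. By (14), Markov's inequality and convergence of the filter, the following hold with probability tending to one:

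$$\mathbb P_0(T\le K_0h\mid y)\le\gamma^{-1+\epsilon/2},\qquad\Phi(y)\ge(1-\epsilon)\Phi_0,\qquad\min_{i\in A}(\Phi_0)_i\ge\gamma^{-\epsilon/4},$$

where $A=\operatorname{supp}\Phi_0$. For large $\gamma$ they imply $p_A(\tau_y\le K_0h)\le2^{-h}$. By Lemma 6, the delay given $y$ is then at least $(1-\epsilon)h\sum_s(\Phi_0)_s\,c'(s,A)$. Take expectations, let $\gamma\to\infty$, and then let $c'\uparrow c$ and $\epsilon\downarrow0$.

For the upper bounds we may assume $C<\infty$. Otherwise, since there are finitely many pairs $(s,A)$, the function $F$ is infinite near some point of $\mathcal B$, and both lower bounds are already infinite.

Test 4 belongs to $R_\gamma$ by Lemma 4(b). Consider a past $v_j$. If $\Phi(v_j)$ is farther than $\delta$ from $\mathcal B$, the delay is at most one. If $\|\Phi(v_j)-\phi\|\le\delta$ with $\phi\in\mathcal B$, then $A_j\subseteq\operatorname{supp}\phi$. The remaining time is then at most $\min\{\tau_{\operatorname{supp}\phi}(h),\gamma\}$, so its mean is at most

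$$\sum_{s:\,\phi_s>0}\phi_s\,\mathbb E_{q_s}\tau_{\operatorname{supp}\phi}(h)+\delta\gamma\le\big(F(\phi)+o(1)\big)h.\tag{22}$$

Here Lemma 5 is used for finitely many pairs, so the error is uniform in $\phi$. Since $h\sim\log\gamma$, this proves (20).

For (21), use (22) with $\phi=\Phi_j$. By (16), the exceptional event contributes at most $\delta\gamma$ to the mean delay. By Lemma 4(b), $\mathbb P_0(T\ge m)\to1$ uniformly for $m\le\gamma$. Since $\Phi_j$ has the law of $\Phi_0$, (21) follows. ∎

In the independent model, $c(s,A)=c(A)$ does not depend on $s$. Blackwell's measure can then be removed from the formula.

**Theorem 4:** In the independent model,

$$C=\max\big\{c(A):\ A=\operatorname{supp}(e_iM(u))\text{ for some state }i\text{ and word }u\big\}.\tag{23}$$

Moreover, $\inf_{T\in S_\gamma}\overline E(T)/\log\gamma\to C$ even when $n_0=0$.

*Proof:* Call the right side of (23) $C^*$. For each $i$, some $\phi\in\mathcal B$ has $\phi_i>0$, since $\mathbb E_0\Phi_0=\pi$. By (2), every nonempty set in (23) is therefore contained in the support of a member of $\mathcal B$. Hence $C\ge C^*$.

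Suppose $C^*<\infty$, and run one tracker $(M,i)$ with $h=\log(2\gamma/\pi_i)$. By Lemma 4(a), its mean false alarm time given $Z_0=i$ is at least $2^{h-1}$. Thus $\mathbb E_0T\ge\gamma$. As in Mei's example [8], a guess that is right with fixed positive probability suffices for membership in $S_\gamma$.

Every set used by the tracker appears in (23). Lemma 5 therefore gives $\overline E(T)\le(C^*+o(1))\log\gamma$. Theorem 2 now yields $C\le C^*$ and the stated limit. If $C^*=\infty$, Theorem 2 alone suffices. ∎

Let $\mu_1$ be stationary and ergodic, and write $D=D(\mu_1\|\mu_0)$. Since $p_{\mathcal S}$ is within constant factors of $\mu_0$, we have $c(\mathcal S)=1/D$. Thus $C\le1/D$, with equality if some product $M(u)$ has a strictly positive row. The next two examples have strict inequality.

**Example 1:** Let the sources be ergodic first-order Markov chains with $\mu_1\ll\mu_0$ on finite words and $D>0$. The nonempty sets in (23) are singletons $\{b\}$. The rate (4) is $D$ if $\mu_0(W_1\mid b)>0$, and is infinite otherwise. Hence

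$$C=\frac{\chi}{D},\qquad\chi=\max_{b:\,\mu_0(b)>0}\ \sum_{a:\,\mu_0(a\mid b)>0}\mu_1(a).\tag{24}$$

Pollak's constant has the $\mu_0$-average over $b$ in place of the maximum.

For instance, let $\mu_0$ be the symmetric walk and $\mu_1$ a biased walk on a cycle of odd length $N\ge3$. Both are irreducible and aperiodic, and the log-likelihood ratio is a sum of bounded independent terms. Yet $\chi=2/N$, so (6) is wrong by the factor $N/2$.

**Example 2:** Forbidden words are not needed. Let $V_t$ be independent symbols in $\mathbb Z_N$, and let $X_t=V_t-V_{t-1}$. Strictly positive laws $\beta_0$ and $\beta_1$ for $V_t$ give 1-dependent sources $\mu_0$ and $\mu_1$ of full support. We have

$$\mu_l(X_1^k)=\sum_{j\in\mathbb Z_N}\prod_{t=0}^k\beta_l(V_t+j),\qquad p_i(X_1^k)=\prod_{t=1}^k\beta_0(V_t+i-V_0).$$

Each $\log\mu_l(X_1^k)$ is within $\log N$ of a maximum of $N$ sums of bounded independent terms. So the log-likelihood ratio concentrates exponentially under both sources.

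Put $d(j)=\sum_z\beta_1(z)\log\big(\beta_1(z)/\beta_0(z+j)\big)$. The nonempty sets in (23) are singletons, and the rate for $\{i\}$ is $d(i-V_0)$. Therefore

$$D=\min_jd(j),\qquad C=\max_i\sum_z\frac{\beta_1(z)}{d(i-z)}.\tag{25}$$

If $D>0$, then $C<1/D$ unless $d$ is constant. For $N=2$, $\beta_0(1)=0.1$ and $\beta_1(1)=0.3$, we get $C\approx3.36$ and $1/D\approx4.51$.

**Example 3:** Keep this binary pre-change source, but take the dependent model $q_s=p_{s+1}$. The change flips the hidden state and leaves all long-run word frequencies unaltered. The infinite past determines the state, so $\mathcal B=\{e_0,e_1\}$ and $C=1/(0.8\log9)$. The delay is logarithmic although the divergence rate is zero.

We now turn to unknown sources.

**Theorem 5:** Let $n_0/\gamma\to\infty$. For every finite-state change model, Test 5 belongs to $R_\gamma$ and satisfies

$$\overline E(T\mid y)/\log\gamma\to C\quad\text{in probability}.\tag{26}$$

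For every $C'<C$, any tests in $R_\gamma$, even tests that know the model, satisfy $\overline E(T\mid y)\ge C'\log\gamma$ with probability tending to one.

*Proof:* Let $T\in R_\gamma$ and $G=\gamma/\log\gamma$. Markov's inequality, applied conditionally on $y$, gives

$$\mathbb P_0\big(\mathbb E_0[T\mid y]<G\big)\le2\,\mathbb P_0(T\le2G)\le4/\log\gamma.$$

Theorem 2 proves the lower bound. Test 5 belongs to $R_\gamma$ by Lemma 4(c).

For the upper bound, let $C<\infty$ and $0<\epsilon\le\theta/2$. Choose rational matrices with $M\le\tilde M\le2^\epsilon M$. They have the same zeros as $M$. For large $\gamma$, Test 5 includes the trackers $(\tilde M,i)$ for all $i\in\mathcal S$.

Consider the tracker with $i=Z_{-U}$, and index its sets $A_t$ by monitoring time. Almost surely $(\Phi_{-U})_i>0$, so $A_0\subseteq\operatorname{supp}\Phi_0$. Also $\Phi_0\in\mathcal B$ almost surely. With probability tending to one:

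1. this tracker survives training, by Lemma 4(a) and $n_12^{-h}=1/\log\gamma$;
2. $\|\Phi(y)-\Phi_0\|\le\rho^{n_0/2}$, by Lemma 3(a);
3. every positive entry of $\Phi_0$ is at least $1/\gamma$.

Work on this event, and let $yu$ be any past with $|u|<\gamma$. If $A_{|u|}$ is empty, the delay is at most one.

Otherwise $\Phi_0M(u)\mathbf 1\ge\kappa^\gamma/\gamma$, where $\kappa$ is the least positive entry of the matrices $M(a)$. Let $\phi$ be the normalization of $\Phi_0M(u)$. Then $\phi\in\mathcal B$ by (2), and $A_{|u|}\subseteq\operatorname{supp}\phi$. Since $M(u)$ is substochastic,

$$\|\Phi(yu)-\phi\|\le\frac{2\|\Phi(y)-\Phi_0\|}{\Phi_0M(u)\mathbf 1}\le2\gamma\,\kappa^{-\gamma}\rho^{n_0/2}\le\gamma^{-2}$$

for large $\gamma$. The last step uses $n_0/\gamma\to\infty$.

The argument for (22), with Lemma 5 applied to $\tilde M$, bounds the delay by $\big(C/(1-\epsilon/\theta)+o(1)\big)h$, uniformly in $u$. Since $h\sim\log\gamma$ and $\epsilon$ is arbitrary, (26) follows. ∎

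Finally, we determine the value of shorter training in the setting of [11]. Let $\mu_0$ and $\mu_1$ be mutually independent stationary ergodic Markov sources of order $r$, with $\mu_1\ll\mu_0$ on finite words and $D>0$.

Call $b\in\mathcal X^r$ *live* if $\mu_0(b)>0$. Call a transition $(b,a)$ *forbidden* if $b$ is live and $\mu_0(a\mid b)=0$, and *allowed* if $\mu_0(ba)>0$. For live $b$ and $W\sim\mu_1$, let $J_b$ be the number of forbidden transitions in the word $bW_1^r$. Define

$$C(\alpha)=\frac1D\max_{b\text{ live}}\mathbb E\,(1-\alpha J_b)^+.\tag{27}$$

By Theorem 4, the constant for known sources is $\max_b\mu_1(J_b=0)/D=C(1)$.

**Theorem 6:** Suppose $n_0/\log\gamma\to\infty$ and $\log n_0/\log\gamma\to\alpha\in[0,\infty)$. Then Test 6 satisfies

$$\overline E(T\mid y)/\log\gamma\to C(\alpha)\quad\text{in probability}.\tag{28}$$

For every $C'<C(\alpha)$, any tests that belong to $R_\gamma$ for all stationary ergodic Markov sources of order $r$ satisfy $\overline E(T\mid y)\ge C'\log\gamma$ with probability tending to one.

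*Proof:* We first bound the delay of Test 6. Represent $\mu_0$ by its generator on the set $\mathcal S$ of live contexts, and fix $0<\epsilon\le\theta/2$.

We have $\lambda=O(\log\gamma)=o(n_0)$. By the ergodic theorem and (13), with probability tending to one, $\bar\mu\le2^\epsilon\mu_0$ on allowed transitions and $\bar\mu\le\gamma^{-(\alpha-\epsilon)^+}$ on forbidden ones. All entries of $\bar\mu$ are at most one.

Suppose the past ends in the live context $b$. For $k\ge r$, the product that Test 6 assigns to $W_1^k$ is then at most

$$\gamma^{-J_b(\alpha-\epsilon)^+}\,2^{\epsilon k}\,\frac{\mu_0(W_1^k)}{\mu_0(W_1^r)}\le K\gamma^{-J_b(\alpha-\epsilon)^+}\,2^{\epsilon k}\,p_{\mathcal S}(W_1^k).$$

Take $\tilde M=2^\epsilon M$ and

$$h_j=\Big[\big(1-j(\alpha-\epsilon)^+\big)^++\epsilon\Big]\log\gamma.$$

For large $\gamma$ we have $\tau_{\mathcal S}(h_j)\ge r$, because the statistic is bounded during the first $r$ steps. So on $\{J_b=j\}$ the delay is at most $\tau_{\mathcal S}(h_j)$.

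The rate (4) for $\mathcal S$ equals $D$ almost surely. The almost sure bound and uniform integrability in Lemma 5 show that the mean delay is at most $\mathbb Eh_{J_b}/(D-\epsilon)+o(\log\gamma)$. Maximize over $b$ and let $\epsilon\downarrow0$.

For the converse, define an order-$r$ source $\mu'$ as follows. Give each forbidden transition probability $1/n_0$, rescale the allowed transitions, and use uniform transitions from contexts that are not live. All transitions are then positive, so the stationary version of $\mu'$ is ergodic and the test satisfies (14) under it.

As $n_0\to\infty$, the limiting chain has the live contexts as its only closed class. Hence the stationary context law of $\mu'$ converges to that of $\mu_0$.

Let $b$ attain the maximum in (27). For each $y$, choose a word $z$ of bounded length such that $\mu_0(yz)>0$ and $yz$ ends in $b$. For words $w$ with $\mu_0(w)>0$ and $r\le|w|=O(\log\gamma)$,

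$$\mu'(yzw)\ge\kappa\,\mu_0(y)\,n_0^{-J_b(w)}\,\mu_0(w).\tag{29}$$

Indeed, at most $2n_0$ allowed transitions occur, and each retains at least the fraction $1-|\mathcal X|/n_0$ of its probability. Each forbidden transition costs $1/n_0$. The other transitions in $z$ and in the first $r$ symbols of $w$ cost only a constant factor.

Let $\tau=(T-|z|)^+$ on the sequence $yzW$. Fix $j$ with $\alpha j<1$, let $0<\epsilon<1-\alpha j$, and put $k=\lfloor(1-\alpha j-\epsilon)\log\gamma/D\rfloor$. With probability tending to one,

$$\mu_1(W_1^k)/\mu_0(W_1^k)\le\gamma^{1-\alpha j-\epsilon/2}.$$

By (29), and by (14) under $\mu'$,

$$(\mu_0\times\mu_1)(J_b=j,\ \tau\le k)\le o(1)+K\,n_0^{\,j}\,\gamma^{1-\alpha j-\epsilon/2}\,\frac{k+K}{\gamma}\longrightarrow0.$$

By Markov's inequality, the corresponding conditional probability given $y$ tends to zero in probability. Summing over the finitely many values of $j$ gives, with probability tending to one,

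$$\overline E(T\mid y)\ge\mathbb E[\tau\mid y]\ge\big(C(\alpha)-2\epsilon/D\big)\log\gamma.$$

This proves the converse. It applies to Test 6 by Lemma 4(d), which completes the proof of (28). ∎

For first-order chains, (24) and (27) give

$$C(\alpha)=\frac{1-(1-\chi)\min\{\alpha,1\}}{D}.\tag{30}$$

Thus $1/D$ is the correct constant for unknown sources when the training is much longer than $\log\gamma$ but subpolynomial in $\gamma$. When $\chi<1$, it is not the constant for known sources, and matching the latter requires $n_0\ge\gamma^{1-o(1)}$. The exponent of the training length in Theorem 5 therefore cannot be reduced.

## V. Conclusion and Future Work

For finite-state sources, the optimal delay depends on how the post-change data fit the states that the past leaves possible. Formula (5) gives the resulting constant without positivity, aperiodicity or independence across the change. A universal code attains it with both distributions unknown, and (27) gives the exact cost of limited training for Markov sources.

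The results are first-order and concern finite alphabets. Test 5 enumerates models, and no claim is made about its computational efficiency. It remains open to find the analogue of (27) for hidden Markov sources with a known bound on the number of states, and to determine which infinite-state sources satisfy (1).

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[3] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

[4] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.

[5] R. K. Bansal and P. Papantoni-Kazakos, "An algorithm for detecting a change in a stochastic process," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[6] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

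[7] C.-D. Fuh, "SPRT and CUSUM in hidden Markov models," *Ann. Statist.*, vol. 31, 2003.

[8] Y. Mei, "Suboptimal properties of Page's CUSUM and Shiryayev–Roberts procedures in change-point problems with dependent observations," *Statist. Sinica*, vol. 16, 2006.

[9] T. Jacob and R. K. Bansal, "Sequential change detection based on universal compression algorithms," in *Proc. IEEE ISIT*, 2008.

[10] V. Malik and R. K. Bansal, "Sequential change detection through empirical distribution and universal codes," arXiv:2112.07549.

[11] A. B. Gulaguli, S. Singh and R. K. Bansal, "Sequential change detection under Markov setup with unknown pre-change and post-change distributions," arXiv preprint, October 2025.

[12] A. Saha and A. Ramdas, "Non-partitioned e-detectors for nonparametric sequential change detection," arXiv:2607.28322.

[13] O. Darwin and S. Kiefer, "On the sequential probability ratio test in hidden Markov models," in *Proc. CONCUR*, 2022.

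[14] N. F. Travers, "Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition," *Stochastic Process. Appl.*, vol. 124, 2014.

[15] T. Benoist, M. Fraas, Y. Pautrat and C. Pellegrini, "Invariant measure for quantum trajectories," *Probab. Theory Related Fields*, vol. 174, 2019.

[16] D. Blackwell, "The entropy of functions of finite-state Markov chains," in *Trans. First Prague Conf. Information Theory*, 1957.

[17] D. Ruelle, "Ergodic theory of differentiable dynamical systems," *Publ. Math. IHÉS*, vol. 50, 1979.

[18] S. Kiefer and A. P. Sistla, "Distinguishing hidden Markov chains," in *Proc. LICS*, 2016.

[19] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bull. Amer. Math. Soc.*, vol. 53, 1947.
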